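\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sign Law for Mixtures Characterises Scaled Limits of Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic decomposition of Down and Mediano splits Shannon entropy into atoms whose signs alternate with the number of outcomes involved. Such atoms can be formed from any function $\Phi$ of a distribution, and from the components of any mixture in place of single outcomes. We determine exactly when they all alternate. For a continuous $\Phi$ on the distributions of a finite variable $X$, vanishing at point masses, this \textit{sign law} holds if and only if $\Phi$ is a uniform limit of positive multiples of conditional mutual informations $I(X;Y|Z)$, taken through channels which do not depend on the distribution of $X$. No additivity, symmetry or chain rule is assumed. It follows that a function on an open interval satisfies the weighted alternating Popoviciu inequalities of every order if and only if it is operator convex. We also define the \textit{content} of a noisy observation, and show for finite channels that containment of contents, over all auxiliary variables, is equivalent to degradation. Atoms of degree two give the less noisy order, and no bounded degree suffices even for binary channels. Finally, the Holevo information obeys the sign law for every finite family of qubit states, but not for every family of qutrit states.
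\end{abstract}

\section{Introduction}

Yeung's $I$-measure represents Shannon's information quantities as signed measures of sets \cite{yeung}. Down and Mediano gave these sets concrete elements, assigning a \textbf{logarithmic atom} to every collection of two or more outcomes \cite{dm,dmlong}, and Li extended the construction to general probability spaces \cite{li}. The distinctive property of these atoms is that their signs are known in advance: an atom on $n$ outcomes has sign $(-1)^n$. Down and Mediano offered this as evidence that the decomposition reflects something basic about entropy, and they anticipated a proof by convexity.

How much of information theory does this alternation contain? Do other measures of uncertainty have it? Can the atoms describe a noisy observation as well as they describe a partition? In this work we answer these questions on a finite outcome space $\Omega$. The first step is to let the arguments of an atom overlap. We extend a function $\Phi$ of a distribution homogeneously to nonnegative vectors, and ask that
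\begin{equation}
\label{eq:law}
\sum_{S\subseteq\{1,\ldots,n\}}(-1)^{|S|}\,\Phi\Big(\sum_{i\in S}v_i\Big)\geq0
\qquad\text{for all } n\geq2 \text{ and } v_1,\ldots,v_n\in[0,\infty)^\Omega .
\end{equation}
We call this the \textbf{sign law}. For $n=2$ it is concavity, which the least expected loss of any decision problem satisfies \cite{degroot}. Our main result is that the whole family of inequalities leads back to Shannon information. A continuous $\Phi$ which vanishes at point masses obeys \eqref{eq:law} exactly when it is a uniform limit of functions $p\mapsto c\,I_p(X;Y|Z)$, where $c>0$ and $(Y,Z)$ is the output of a fixed channel. We also give an exact integral formula for every such $\Phi$.

Classical characterisations of entropy impose an identity such as additivity or a chain rule, and single out entropy itself \cite{afn,bfl}. Ours imposes inequalities, and identifies the closed cone which conditional mutual information generates. Alternating sums like \eqref{eq:law} have a separate history under the names of Hlawka and Popoviciu. In one variable the case $n=3$ is Popoviciu's inequality \cite{popoviciu}, and the case $n=4$ fails for general convex functions \cite{berndt}. Sendov and Zitikis \cite{sendov} and Niculescu and Sra \cite{niculescu} prove related inequalities of every order for Bernstein and completely monotone functions. To our knowledge, the homogeneous solutions of \eqref{eq:law} have not been determined before, even for two outcomes. In that case we find that they are the operator concave functions.

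We then apply the atoms to the comparison of channels. Comparing mutual informations over all auxiliary variables gives the less noisy order, which is strictly weaker than degradation \cite{km}. Buscemi recovered degradation by replacing Shannon entropy with min-entropy \cite{buscemi}. We will see that Shannon entropy already suffices when the comparison is made one atom at a time. A last application shows where the sign law stops in quantum theory.

\section{Atoms of a mixture}

Fix a finite set $\Omega$ with $d\geq2$ elements, and let $C=[0,\infty)^\Omega$. We write $|v|$ for the $\ell^1$ norm, $\one_S$ for the indicator vector of $S$, and $\one=\one_\Omega$. Products and quotients of vectors are taken coordinatewise. For a list of vectors or numbers, $v_S$ denotes $\sum_{i\in S}v_i$. Logarithms are natural and $\eta(t)=t\log t$, with $\eta(0)=0$. \emph{Homogeneous} always means positively homogeneous of degree one.

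\begin{definition}
An \textbf{uncertainty function} is a continuous real function $\Phi$ on the probability distributions on $\Omega$ which vanishes at point masses. We extend it to $C$ by $\Phi(v)=|v|\,\Phi(v/|v|)$ and $\Phi(0)=0$. For any homogeneous $F$ on $C$ and any $n\geq2$, put
\[
A_F(v_1,\ldots,v_n)=\sum_{S\subseteq\{1,\ldots,n\}}(-1)^{|S|}F(v_S).
\]
The number $(-1)^nA_F(v_1,\ldots,v_n)$ is an \textbf{atom} of \textbf{degree} $n$. We say that $F$ obeys the \textbf{sign law} if $A_F\geq0$ in every degree.
\end{definition}

The atom is the M\"obius inverse of $F(v_S)-\sum_{i\in S}F(v_i)$, the uncertainty created by merging the components in $S$. Linear functions have no nonzero atoms. In degree two the sign law says that $F$ is superadditive, which for a homogeneous function is concavity.

\begin{example}
Let $F$ be Shannon entropy and let $v_i$ put mass $a_i$ on the $i$th of $n$ distinct outcomes. The atom is then the interior loss of \cite{dm}, namely $L^\circ(a_1,\ldots,a_n)=(-1)^n\lambda(a_1,\ldots,a_n)$, where
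\[
\lambda(a_1,\ldots,a_n)=\sum_{S\subseteq\{1,\ldots,n\}}(-1)^{|S|}\eta(a_S).
\]
\end{example}

Our first lemma makes the sign of $L^\circ$ visible. Writing an alternating sum as the mean of an extreme of exponential variables is a known device (see the discussion of the Borwein--Affleck--Girgensohn function in \cite{sendov}), and exponential arrival times also underlie Li's construction \cite{li}.

\begin{lemma}[Atoms as expected minima]
\label{lem:min}
Let $n\geq2$ and let $E_1,\ldots,E_n$ be independent exponential variables of mean one. For $a\in[0,\infty)^n$,
\begin{equation}
\label{eq:min}
\lambda(a)=\int_0^\infty\prod_{i=1}^n(1-e^{-ta_i})\,\frac{dt}{t^2}=\E\min_i\frac{a_i}{E_i}.
\end{equation}
In particular $\lambda$ is nonnegative, nondecreasing, homogeneous and concave, and hence superadditive.
\end{lemma}

\begin{example}
Let $X$ take values in $\Omega$ and let $(Y,Z)$ be the output of a finite channel. Write $w_{yz}\in C$ for the likelihood vector $\omega\mapsto\PP(Y=y,Z=z\,|\,X=\omega)$, and $w_z=\sum_yw_{yz}$. As a function of the law of $X$, the conditional mutual information is an uncertainty function, with homogeneous extension
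\begin{equation}
\label{eq:cmi}
I_v(X;Y|Z)=\sum_z\Big[\eta(\ip{w_z}{v})-\sum_y\eta(\ip{w_{yz}}{v})\Big]+\text{linear}.
\end{equation}
Its alternating sum on $v_1,\ldots,v_n$ is therefore
\[
\sum_z\Big[\lambda\big((\ip{w_z}{v_i})_i\big)-\sum_y\lambda\big((\ip{w_{yz}}{v_i})_i\big)\Big],
\]
which is nonnegative because $\lambda$ is superadditive. Every conditional mutual information thus obeys the sign law.
\end{example}

Atoms of high degree are very small, but after rescaling they compute minima. This is what will make a converse possible.

\begin{lemma}[Repeated arguments]
\label{lem:rep}
For $a\in[0,\infty)^m$ and $k\geq2$, let $\lambda^{[k]}(a)$ be $\log k$ times the value of $\lambda$ on the list in which each $a_i$ is repeated $k$ times. Then $\lambda^{[k]}(a)\to\min_ia_i$ as $k\to\infty$, and the Lipschitz constants of the functions $\lambda^{[k]}$ are bounded independently of $k$.
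\end{lemma}

\section{Characterisation of the sign law}

For $\ell\in C\setminus\{0\}$, $u\in\R^\Omega$ and strictly positive $v$, write
\[
Q_{\ell,u}(v)=\frac{\ip{u}{v}^2}{\ip{\ell}{v}}.
\]
Let $K$ be the compact set of pairs $(\ell,u)$ with $\ell\in C$, $|\ell|=1$, $\ip{u}{\one}=0$ and $\ip{u}{u}=1$. We can now state our main theorem.

\begin{theorem}
\label{thm:main}
For an uncertainty function $\Phi$ on a finite set $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ obeys the sign law.
\item[(b)] There are constants $c_k>0$ and channels from $X\in\Omega$ to finite pairs $(Y_k,Z_k)$, none depending on the law $p$ of $X$, such that
\[
c_k\,I_p(X;Y_k|Z_k)\longrightarrow\Phi(p)\quad\text{uniformly in } p.
\]
\item[(c)] There are $b\in\R^\Omega$ and a finite positive measure $\nu$ on $K$ such that, for all strictly positive $v$,
\[
\Phi(v)=\ip{b}{v}-\int_KQ_{\ell,u}(v)\,d\nu(\ell,u).
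\]
\end{enumerate}
\end{theorem}

\begin{remark}
The sign law is thus a complete set of linear inequalities for conditional mutual information as a function of the input distribution. If $\sum_j\gamma_jI_{p_j}(X;Y|Z)\geq0$ for every channel, then $\sum_j\gamma_j\Phi(p_j)\geq0$ for every uncertainty function $\Phi$ obeying the sign law. No bounded range of degrees can replace the full law, as we will see in theorem \ref{thm:hierarchy}.
\end{remark}

The substantial implication is from (a) to (b). It rests on two further lemmas. The first says that, after an arbitrarily slight smoothing, any homogeneous Lipschitz function is a \emph{signed} superposition of rescaled Shannon atoms. For $J\subseteq\Omega$, let $\Theta_J$ be the set of strictly positive probability vectors on $J$.

\begin{lemma}[Expansion in Shannon atoms]
\label{lem:expand}
Let $F$ be homogeneous and Lipschitz on $C$. For $\eps>0$ put $F^\eps(x)=\E F(e^{\eps\zeta}x)$, where $\zeta$ is a standard Gaussian vector in $\R^\Omega$. Then there are finite signed measures $\sigma_J$ on $\Theta_J$ such that, for all $x\in C$,
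\[
F^\eps(x)=\text{\upshape linear}+\sum_{J\subseteq\Omega,\ |J|\geq2}\ \int_{\Theta_J}\lambda\big((x_j/\theta_j)_{j\in J}\big)\,d\sigma_J(\theta),
\]
with every integral absolutely convergent.
\end{lemma}

The second lemma converts the sign law into positivity. Call a compactly supported finite signed measure $\mu$ on $C$ \textbf{balanced} if $\int v\,d\mu(v)=0$, and define
\[
\psi_\mu(\ell)=\int\eta(\ip{\ell}{v})\,d\mu(v),\qquad\ell\in C.
\]
This function is continuous. It is also homogeneous, since $\eta(ts)=t\eta(s)+s\eta(t)$.

\begin{lemma}[Positivity]
\label{lem:pos}
Let $F$ be a homogeneous Lipschitz function on $C$ which obeys the sign law. If $\mu$ is balanced and $\psi_\mu$ is concave and Lipschitz, then $\int F\,d\mu\geq0$.
\end{lemma}

A measure separating $\Phi$ from the conditional mutual informations can be taken to be balanced, and then has concave $\psi_\mu$. After a regularisation, lemma \ref{lem:pos} rules out such a measure. The details are in the appendix.

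\section{Consequences of the characterisation}

\subsection{Operator convexity}

A function on an interval is \textbf{operator convex} if it is convex, in the positive semidefinite order, on Hermitian matrices of every size with spectrum in that interval. We use the classical theorem \cite{bendat}, \cite[Ch.~V]{bhatia} that $f$ is operator convex on $(-1,1)$ if and only if
\begin{equation}
\label{eq:kraus}
f(x)=\alpha+\beta x+\int_{[-1,1]}\frac{x^2}{1-tx}\,d\nu(t)
\end{equation}
for some real $\alpha,\beta$ and some finite positive measure $\nu$. For two outcomes this is condition (c), so theorem \ref{thm:main} gives a test for operator convexity in which no matrices appear.

\begin{corollary}
\label{cor:op}
A real function $f$ on an open interval is operator convex if and only if
\begin{equation}
\label{eq:pop}
\sum_{\varnothing\neq S\subseteq\{1,\ldots,n\}}(-1)^{|S|-1}\,p_S\,f\Big(\frac{1}{p_S}\sum_{i\in S}p_ix_i\Big)\geq0
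\end{equation}
for all $n\geq2$, all points $x_1,\ldots,x_n$ of the interval and all weights $p_1,\ldots,p_n>0$.
\end{corollary}

The first two cases of \eqref{eq:pop} are the inequalities of Jensen and Popoviciu.

\begin{example}
The power $x^\alpha$ is operator concave for $0<\alpha\leq1$ and operator convex for $1\leq\alpha\leq2$. Hence the Tsallis entropies of order $0<\alpha\leq2$ obey the sign law. So do the R\'enyi entropies of order $0<\alpha<1$. Indeed the logarithm is operator concave, and $\log\sum_\omega p(\omega)^\alpha=\alpha\,\E\log\ip{\xi}{p}+\text{constant}$ when $\xi$ has independent standard positive $\alpha$-stable coordinates. All of these entropies are therefore scaled limits of Shannon conditional mutual informations. The error probability $1-\max_\omega p(\omega)$ is concave but is not such a limit, since functions of the form (c) are smooth at strictly positive $p$.
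\end{example}

\subsection{Contents of noisy variables}

In \cite{dm}, the content of a partition is the set of atoms which cross one of its boundaries. A noisy observation may resolve only part of an atom, so we assign it a fraction.

\begin{definition}
Let $U$ and $Y$ be finite random variables. Let $S$ be a set of at least two values of $U$, each of positive probability. The \textbf{content} of $Y$ at $S$ is
\[
c_Y(S)=1-\frac{\sum_y\lambda\big((\PP(U=i,Y=y))_{i\in S}\big)}{\lambda\big((\PP(U=i))_{i\in S}\big)}.
\]
\end{definition}

By lemma \ref{lem:min} we have $0\leq c_Y(S)\leq1$. Expanding $H(U)$ and $H(U|Y)$ in atoms gives
\[
I(U;Y)=\sum_Sc_Y(S)\,L^\circ(S).
\]
If $Y$ is a function of $U$, then $c_Y$ is the indicator of the content defined in \cite{dm}.

Now fix a law of full support for $X$, and let $W$ and $V$ be finite channels from $X$ to $Y$ and to $Z$. We write $W\succeq_nV$ if $c_Z(S)\leq c_Y(S)$ for every finite $U$ with $U-X-(Y,Z)$ a Markov chain and every $S$ with $2\leq|S|\leq n$. The proof below shows that this relation does not depend on the law chosen. Recall that $V$ is \textbf{degraded} from $W$ if $V=WM$ for a stochastic matrix $M$. Recall also that $W$ is \textbf{less noisy} than $V$ if $I(U;Y)\geq I(U;Z)$ for all input laws and all such $U$.

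\begin{theorem}
\label{thm:blackwell}
Let $W$ and $V$ be finite channels with a common input alphabet. Then $W\succeq_2V$ if and only if $W$ is less noisy than $V$. Moreover, $W\succeq_nV$ for every $n$ if and only if $V$ is degraded from $W$.
\end{theorem}

Containment of contents is therefore Blackwell's order \cite{blackwell}. The proof combines lemma \ref{lem:rep} with Blackwell's separation argument. Between the two classical orders lie infinitely many others.

\begin{theorem}
\label{thm:hierarchy}
Let $n\geq3$ and $N=2^{n-1}$. With rows indexed by the input, the binary channels
\[
W=\begin{pmatrix}1&0\\[2pt] \frac{N+2}{2N+1}&\frac{N-1}{2N+1}\end{pmatrix},
\qquad
V=\begin{pmatrix}\frac{N}{N+2}&\frac{2}{N+2}\\[2pt] \frac{2N}{2N+1}&\frac{1}{2N+1}\end{pmatrix}
\]
satisfy $W\succeq_nV$ but not $W\succeq_{n+1}V$. The uncertainty function $p\mapsto I_p(X;Y)-I_p(X;Z)$ obeys the sign law in degrees up to $n$ and violates it in degree $n+1$.
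\end{theorem}

\subsection{Holevo information}

For density matrices $(\rho_\omega)_{\omega\in\Omega}$, the Holevo information is the uncertainty function
\[
\chi(p)=H\Big(\sum_\omega p(\omega)\rho_\omega\Big)-\sum_\omega p(\omega)H(\rho_\omega),
\]
where $H$ is the von Neumann entropy. It is always concave, but the higher atoms distinguish it from classical information.

\begin{theorem}
\label{thm:quantum}
For any finite family of states on $\mathbb{C}^2$, the function $\chi$ obeys the sign law, and so is a uniform limit of positive multiples of classical conditional mutual informations. There are eight pure states on $\mathbb{C}^3$ for which $\chi$ violates the sign law in degree eight, and so is not such a limit.
\end{theorem}

\section{Conclusion}

We have shown that the alternating signs of logarithmic atoms, once they are required for all mixtures, describe exactly the closed cone generated by conditional mutual information on a finite outcome space. Concavity is the first inequality of this description. For two outcomes, the full description is operator concavity.

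The same atoms give a set-like account of noisy variables, in which containment is degradation. This may be useful for partial information decomposition, where degradation is the criterion for the vanishing of unique information in \cite{broja}.

Some questions remain. Our proof of the main theorem uses separation, so it neither constructs the approximating channels nor bounds their output alphabets. We have not treated infinite outcome spaces, and we do not know the least degree in which the Holevo information can violate the sign law.

\appendices
\section*{Proofs for results}

\subsection*{Proof of lemma \ref{lem:min}}
\begin{proof}
Put $P(t)=\prod_i(1-e^{-ta_i})=\sum_S(-1)^{|S|}e^{-ta_S}$. This is the probability that $\min_ia_i/E_i>1/t$, which gives the second equality in \eqref{eq:min}. Since $P$ is bounded and is $O(t^2)$ at zero, the integral converges, and integration by parts turns it into $\int_0^\infty P'(t)\,dt/t$. As $\sum_S(-1)^{|S|}a_S=0$, we may write
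\[
P'(t)=\sum_S(-1)^{|S|}a_S\,(e^{-t}-e^{-ta_S}).
\]
Frullani's formula $\int_0^\infty(e^{-t}-e^{-ts})\,dt/t=\log s$, for $s>0$, now gives the first equality. The remaining properties hold for a minimum of linear functions with nonnegative coefficients, and they survive averaging.
\end{proof}

\subsection*{Proof of lemma \ref{lem:rep}}
\begin{proof}
By \eqref{eq:min}, $\lambda^{[k]}(a)=\E\min_ia_iR_i$, where the $R_i$ are independent copies of $R=\log k/\max(E_1,\ldots,E_k)$. We have
\[
\PP(R>s)=(1-k^{-1/s})^k,
\]
which tends to $1$ for $0<s<1$ and to $0$ for $s>1$. For $s\geq2$ this probability is at most $s^{-2}(\log k)^2(1-k^{-1/2})^{k-2}$, which is $O(s^{-2})$ uniformly in $k$. By dominated convergence,
\[
\E|R-1|=\int_0^1\PP(R\leq s)\,ds+\int_1^\infty\PP(R>s)\,ds
\]
is bounded in $k$ and tends to zero. Both claims follow, because $|\lambda^{[k]}(a)-\min_ia_i|\leq|a|\,\E|R-1|$ and $|\lambda^{[k]}(a)-\lambda^{[k]}(a')|\leq|a-a'|\,\E R$.
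\end{proof}

\subsection*{Proof of lemma \ref{lem:expand}}
\begin{proof}
For any homogeneous $F$ on $C$ and $J\subseteq\Omega$, put
\[
F_J(x)=\sum_{S\subseteq J}(-1)^{|S|}F(x\one_S).
\]
This depends only on the coordinates in $J$, and M\"obius inversion gives $F=\sum_J(-1)^{|J|}F_J$. The terms with $|J|\leq1$ are linear, and remain so after smoothing. Pairing $S$ with $S\cup\{j\}$ shows that for Lipschitz $F$ and nonempty $J$,
\begin{equation}
\label{eq:face}
|F_J(x)|\leq2^d\Lip(F)\min_{j\in J}x_j.
\end{equation}
It suffices to represent $\E F_J(e^{\eps\zeta}x)$ for one $J$, which we label $\{1,\ldots,m\}$ with $m\geq2$. We may assume that $x_1,\ldots,x_m>0$, as otherwise this function and all the atoms used to represent it vanish.

We first remove an exponential factor from the Gaussian smoothing. The variable $-\log E_1$ has a density $\gamma$ with characteristic function $\Gamma(1-i\tau)$. Define the real function
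\[
h(s)=\frac{1}{2\pi}\int_\R e^{-i\tau s}\,\frac{e^{-\eps^2\tau^2/2}}{\Gamma(1-i\tau)}\,d\tau.
\]
The function $1/\Gamma(1-i\tau)$ is entire, and by Stirling's formula it is $O(e^{2|\tau|})$ in every horizontal strip. Shifting the contour shows that $h$ and all its derivatives decay faster than any exponential. Comparing Fourier transforms, $h*\gamma$ is the centred Gaussian density of variance $\eps^2$.

On $(0,\infty)^m$ define the homogeneous function
\[
G(x)=\int_{\R^m}F_J(e^sx)\prod_{j=1}^mh(s_j)\,ds.
\]
Let $E=(E_1,\ldots,E_m)$. By \eqref{eq:face}, $|F_J(e^sx/E)|$ is at most a constant times $e^{|s|}\min_jx_j/E_j$, and $\min_jx_j/E_j$ has finite mean. Fubini's theorem therefore gives
\begin{equation}
\label{eq:deconv}
\E\,G(x/E)=\E F_J(e^{\eps\zeta}x).
\end{equation}

We next write $G$ as a superposition of minima. In logarithmic coordinates $G$ is a convolution, so it is smooth and its derivatives may be moved onto $h$. Put $g=\partial_1\cdots\partial_mG$. Then
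\[
x_1\cdots x_m\,g(x)=(-1)^m\int_{\R^m}F_J(e^sx)\prod_jh'(s_j)\,ds.
\]
By \eqref{eq:face} there is a constant $B$ such that $|G(x)|$ and $x_1\cdots x_m|g(x)|$ are both at most $B\min_jx_j$. In particular $|g(x)|\leq B\prod_jx_j^{1/m-1}$, so that
\begin{equation}
\label{eq:box}
\int_{0<y\leq x}|g(y)|\,dy\leq Bm^m\prod_jx_j^{1/m}.
\end{equation}
Integrate $g$ over the box $\prod_j[\delta,x_j]$. The result is a signed sum of the values of $G$ at the corners, and every corner other than $x$ contributes $O(\delta)$. Hence $G(x)=\int_{0<y\leq x}g(y)\,dy$.

Substitute $y=r\theta$ with $\theta\in\Theta_J$, so that $dy=r^{m-1}\,dr\,d\theta$ for a suitably normalised Lebesgue measure $d\theta$. Since $g(r\theta)=r^{1-m}g(\theta)$, we obtain
\begin{equation}
\label{eq:minrep}
G(x)=\int_{\Theta_J}\min_j\frac{x_j}{\theta_j}\ g(\theta)\,d\theta.
\end{equation}
The same integral with $|g|$ in place of $g$ equals the left side of \eqref{eq:box}. Taking $x=\one$ shows that $d\sigma_J=(-1)^mg(\theta)\,d\theta$ is a finite signed measure.

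Finally, replace $x$ by $x/E$ in \eqref{eq:minrep} and take expectations. Since $m\geq2$ we have $\E E_j^{-1/m}<\infty$, so \eqref{eq:box} gives absolute convergence. By \eqref{eq:min} and \eqref{eq:deconv},
\[
(-1)^m\,\E F_J(e^{\eps\zeta}x)=\int_{\Theta_J}\lambda(x/\theta)\,d\sigma_J(\theta).\qedhere
\]
\end{proof}

\subsection*{Proof of lemma \ref{lem:pos}}
\begin{proof}
Fix $\eps>0$. The function $F^\eps$ obeys the sign law, since it is an average of compositions of $F$ with linear maps preserving $C$. Take the measures $\sigma_J$ from lemma \ref{lem:expand}. For a homogeneous Lipschitz function $\psi$ on $C$, define
\[
\Lambda(\psi)=\sum_{|J|\geq2}\int_{\Theta_J}\psi_J(1/\theta)\,d\sigma_J(\theta),
\]
where $\psi_J$ is formed from $\psi$ as in the previous proof. Since $\min_j1/\theta_j\leq d$, the bound \eqref{eq:face} gives $|\psi_J(1/\theta)|\leq2^dd\Lip(\psi)$. Thus $\Lambda$ is a linear functional which vanishes on linear functions. By dominated convergence, it is continuous along pointwise convergent sequences with bounded Lipschitz constants.

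Let $\mu'$ be any balanced measure for which $\psi_{\mu'}$ is Lipschitz. The definition of $\lambda$ gives
\[
(\psi_{\mu'})_J(1/\theta)=\int\lambda\big((x_j/\theta_j)_{j\in J}\big)\,d\mu'(x).
\]
On the support of $\mu'$ the integrand is at most a constant times $\lambda(1/\theta)$, which is $|\sigma_J|$-integrable. Fubini's theorem and lemma \ref{lem:expand} now give
\begin{equation}
\label{eq:dual}
\Lambda(\psi_{\mu'})=\int F^\eps\,d\mu'.
\end{equation}

Take $w_1,\ldots,w_m\in C$ and $k\geq2$, and let $v_1,\ldots,v_{mk}$ list each $w_i$ exactly $k$ times. The measure $\mu'=(\log k)\sum_S(-1)^{|S|}\delta_{v_S}$ is balanced, and $\psi_{\mu'}(\ell)=\lambda^{[k]}\big((\ip{\ell}{w_i})_i\big)$. By \eqref{eq:dual},
\[
\Lambda(\psi_{\mu'})=(\log k)\,A_{F^\eps}(v_1,\ldots,v_{mk})\geq0.
\]
Letting $k\to\infty$ and using lemma \ref{lem:rep}, we find that
\begin{equation}
\label{eq:poly}
\Lambda\big(\min_{i\leq m}\ip{\cdot}{w_i}\big)\geq0.
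\end{equation}
Adding a common vector to all the $w_i$ changes the minimum by a linear function. So \eqref{eq:poly} holds for arbitrary $w_i\in\R^\Omega$.

Now choose supergradients $w_i$ of $\psi_\mu$ at a dense sequence of interior points $\ell_i$ of $C$. They are uniformly bounded because $\psi_\mu$ is Lipschitz. By concavity and homogeneity, $\ip{\ell}{w_i}\geq\psi_\mu(\ell)$ on $C$, with equality at $\ell_i$. The minima in \eqref{eq:poly} therefore converge pointwise to $\psi_\mu$ as $m\to\infty$, with bounded Lipschitz constants. Hence $\int F^\eps\,d\mu=\Lambda(\psi_\mu)\geq0$. As $\eps\to0$, $F^\eps\to F$ uniformly on compact sets, and the result follows.
\end{proof}

\subsection*{Proof of theorem \ref{thm:main}}
\begin{proof}
For $a,a'\in C$ we write
\[
G_{a,a'}(v)=\eta(\ip{a+a'}{v})-\eta(\ip{a}{v})-\eta(\ip{a'}{v}).
\]

\emph{(a) implies (b).} The functions $c\,I_p(X;Y|Z)$ form a convex cone, since we may choose between two channels at random and include the choice in $Z$. Suppose that $\Phi$ is outside the uniform closure of this cone. The Hahn--Banach and Riesz theorems give a finite signed measure $\mu$ on the probability simplex with
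\[
\int\Phi\,d\mu<0,\qquad\int I_p(X;Y|Z)\,d\mu(p)\geq0\quad\text{for every channel}.
\]
All these functions vanish at the vertices of the simplex. By adding masses at the vertices, we may therefore assume that $\mu$ is balanced.

Let $a,a'\in C$ with $a+a'\leq\one$. Let $Y$ have three values, with likelihood vectors $a$, $a'$ and $\one-a-a'$, and let $Z$ indicate the third value. By \eqref{eq:cmi}, the conditional mutual information is $G_{a,a'}$ plus a linear function. Integrating against $\mu$ gives $\psi_\mu(a+a')\geq\psi_\mu(a)+\psi_\mu(a')$. By homogeneity this holds for all $a,a'\in C$, so $\psi_\mu$ is concave.

For $0<\delta<1$, let $T$ be the symmetric linear map $Tv=(1-\delta)v+(\delta/d)\ip{\one}{v}\one$. It sends the simplex into a compact subset of the interior of $C$. The supergradients of a concave homogeneous function on $C$ are bounded on such a subset and are unchanged along rays. The composition of such a function with $T$ is thus Lipschitz on $C$. This applies to $\psi_\mu$, and also to $\Phi$, which is concave by the sign law in degree two.

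The function $\Phi\circ T$ obeys the sign law. The image $\mu'$ of $\mu$ under $T$ is balanced, and $\psi_{\mu'}=\psi_\mu\circ T$ is concave and Lipschitz. Lemma \ref{lem:pos} gives $\int\Phi(T^2p)\,d\mu(p)\geq0$. Letting $\delta\to0$ contradicts $\int\Phi\,d\mu<0$.

\emph{(b) implies (c).} Merge the nonzero vectors $w_{yz}$ in \eqref{eq:cmi} one at a time. This writes a conditional mutual information as a linear function plus finitely many terms $G_{a,a'}$ with $a,a'\neq0$. Put $\ell_s=(1-s)a+sa'$. For strictly positive $v$, the second derivative of $s\mapsto\eta(\ip{\ell_s}{v})$ is $Q_{\ell_s,a'-a}(v)$, and so
\[
G_{a,a'}(v)=(\log2)\ip{a+a'}{v}-\int_0^1\min(s,1-s)\,Q_{\ell_s,a'-a}(v)\,ds.
\]
(Integral representations of this kind are standard for operator convex divergences; see \cite{makur}.) Subtracting a multiple of $\ell$ from $u$ changes $Q_{\ell,u}$ by a linear function. We may thus arrange that $\ip{u}{\one}=0$, discard terms with $u=0$, and rescale so that $(\ell,u)\in K$. Each approximant in (b) then has the form
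\[
\Phi_k(v)=\ip{b_k}{v}-\int_KQ_{\ell,u}(v)\,d\nu_k
\]
with $\nu_k$ finite and positive. On $K$ we have $Q_{\ell,u}(\one)=0$ and $Q_{\ell,u}(\one+\one_{\{\omega\}})\geq u(\omega)^2/2$. Therefore
\[
\tfrac12\nu_k(K)\leq(d+1)\Phi_k(\one)-\sum_\omega\Phi_k(\one+\one_{\{\omega\}}),
\]
and the masses $\nu_k(K)$ are bounded. Pass to a subsequence along which $\nu_k$ converges weakly to some $\nu$. For strictly positive $v$, the function $Q_{\ell,u}(v)$ is continuous on $K$, so the integrals converge. Then $\ip{b_k}{v}$ converges for all such $v$, so $b_k$ converges, and we obtain (c).

\emph{(c) implies (a).} Let $v_1,\ldots,v_n$ be strictly positive, and let $\ell\in C\setminus\{0\}$ and $u\in\R^\Omega$. By lemma \ref{lem:min}, the function $s\mapsto\lambda\big((\ip{\ell+su}{v_i})_i\big)$ is concave near zero. Its second derivative there gives
\begin{equation}
\label{eq:Q}
\sum_{S\neq\varnothing}(-1)^{|S|}Q_{\ell,u}(v_S)\leq0.
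\end{equation}
Integrating against $\nu$ shows that $A_\Phi(v_1,\ldots,v_n)\geq0$. Continuity extends this to all $v_i\in C$.
\end{proof}

\subsection*{Proof of corollary \ref{cor:op}}
\begin{proof}
Either condition implies that $f$ is convex, and hence continuous. Each condition holds on the interval if and only if it holds on every open subinterval with compact closure inside it. After an affine change of variable, we may therefore assume that $f$ is continuous on $[-1,1]$ and prove the equivalence on $(-1,1)$.

Take two outcomes, write $p=(\frac{1+x}{2},\frac{1-x}{2})$, and define
\[
\Phi(p)=\tfrac{1+x}{2}f(1)+\tfrac{1-x}{2}f(-1)-f(x).
\]
The inequalities \eqref{eq:pop} are the sign law for $\Phi$ on strictly positive vectors, and so by continuity on all vectors. The points of $K$ have $u=\pm(1,-1)/\sqrt2$ and $\ell=(\frac{1-t}{2},\frac{1+t}{2})$ with $t\in[-1,1]$. For these, $Q_{\ell,u}(p)=x^2/(1-tx)$. Condition (c) of theorem \ref{thm:main} is therefore \eqref{eq:kraus}.
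\end{proof}

\subsection*{Proof of theorem \ref{thm:blackwell}}
\begin{proof}
Let $w_y$ and $w'_z$ be the likelihood vectors of $W$ and $V$. Given $U$, put $v_i(\omega)=\PP(U=i,X=\omega)$. The inequality $c_Z(S)\leq c_Y(S)$ reads
\begin{equation}
\label{eq:compare}
\sum_y\lambda\big((\ip{w_y}{v_i})_{i\in S}\big)\leq\sum_z\lambda\big((\ip{w'_z}{v_i})_{i\in S}\big).
\end{equation}
Since $X$ has full support, a small multiple of any list of nonzero vectors in $C$ arises in this way, with one extra value of $U$ taking the remaining mass. If some $v_i=0$, both sides vanish. Hence $W\succeq_nV$ if and only if \eqref{eq:compare} holds for all lists in $C$ of lengths $2,\ldots,n$. By \eqref{eq:cmi}, this is the sign law in those degrees for $\Phi(p)=I_p(X;Y)-I_p(X;Z)$.

In degree two it says that $\Phi$ is concave. This is van Dijk's criterion for the less noisy order \cite{vandijk}, which follows from the identity $I(U;Y)-I(U;Z)=\Phi(\sum_iv_i)-\sum_i\Phi(v_i)$.

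If $w'_z=\sum_yM_{yz}w_y$ with $M$ stochastic, then \eqref{eq:compare} follows from the superadditivity and homogeneity of $\lambda$. Conversely, suppose that \eqref{eq:compare} holds for all lists. Lemma \ref{lem:rep} gives
\begin{equation}
\label{eq:risk}
\sum_y\min_i\ip{w_y}{v_i}\leq\sum_z\min_i\ip{w'_z}{v_i}
\end{equation}
for every finite list in $C$. Since $\sum_yw_y=\sum_zw'_z=\one$, adding a common vector extends \eqref{eq:risk} to lists in $\R^\Omega$. If $V$ were outside the compact convex set of channels $WM$, separation would give vectors $v_z\in\R^\Omega$ with
\[
\sum_z\ip{w'_z}{v_z}<\min_M\sum_{y,z}M_{yz}\ip{w_y}{v_z}=\sum_y\min_z\ip{w_y}{v_z}.
\]
This contradicts \eqref{eq:risk}.
\end{proof}

\subsection*{Proof of theorem \ref{thm:hierarchy}}
\begin{proof}
Write a list of $r$ nonzero vectors as $v_i=((2N+4)\alpha_i,(2N+1)\beta_i)$. For $\theta\geq0$ put
\[
a_i=\alpha_i\theta+\beta_i,\qquad\psi(\theta)=\lambda(a_1,\ldots,a_r),\qquad D(s)=2\psi(s)-\psi(0)-\psi(2s).
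\]
Inequality \eqref{eq:compare} becomes $(N+2)\psi(2)+(N-1)\psi(0)\leq2N\psi(1)+\psi(4)$, or equivalently
\begin{equation}
\label{eq:D}
D(2)\leq2^{n-1}D(1).
\end{equation}

We first prove \eqref{eq:D} for $r\leq n$. For $\theta>0$ let $\kappa=-\psi''\geq0$ and $x_i=\theta\alpha_i/a_i\in[0,1]$. Write $\lambda_{ij}$ and $\lambda_{ijk}$ for partial derivatives of $\lambda$. For distinct $i,j,k$, \eqref{eq:min} gives
\[
\lambda_{ij}=\int_0^\infty e^{-t(a_i+a_j)}\prod_{l\neq i,j}(1-e^{-ta_l})\,dt.
\]
Thus $\lambda_{ij}$ decreases in $a_i$ and $a_j$. Also $0\leq a_k\lambda_{ijk}\leq\lambda_{ij}$, because $ye^{-y}\leq1-e^{-y}$ for $y\geq0$. Euler's relation $\sum_ja_j\lambda_{ij}=0$ yields
\[
\kappa=\sum_{i<j}\frac{(\alpha_i\beta_j-\alpha_j\beta_i)^2}{a_ia_j}\lambda_{ij}
=\theta^{-2}\sum_{i<j}a_ia_j(x_i-x_j)^2\lambda_{ij}.
\]
Differentiate the first expression, and discard the nonpositive terms which come from the dependence of $\lambda_{ij}$ on $a_i$ and $a_j$. This gives
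\[
\theta^3\kappa'\leq\sum_{i<j}a_ia_j(x_i-x_j)^2\Big[\sum_{k\neq i,j}x_ka_k\lambda_{ijk}-(x_i+x_j)\lambda_{ij}\Big].
\]
If $r=2$ we conclude that $\kappa'\leq0$. If $r\geq3$, then
\[
(r-3+x_i+x_j)\lambda_{ij}\geq(r-2)\max(x_i,x_j)\lambda_{ij}\geq\max(x_i,x_j)\sum_{k\neq i,j}a_k\lambda_{ijk},
\]
and so
\[
\theta^2\big((r-3)\kappa-\theta\kappa'\big)\geq\sum_{i<j}\sum_{k\neq i,j}a_ia_ja_k\lambda_{ijk}\,(x_i-x_j)^2\big(\max(x_i,x_j)-x_k\big).
\]
The weight $a_ia_ja_k\lambda_{ijk}$ is symmetric in its indices. If a triple of indices has values $x\leq y\leq z$, its three terms sum to this weight times
\[
(z-y)\big[(z-x)^2-(y-x)^2\big]+(z-y)^2(z-x)\geq0.
\]
In every case with $r\leq n$ we therefore have $\theta\kappa'\leq(n-3)\kappa$, and hence $\kappa(2\theta)\leq2^{n-3}\kappa(\theta)$. Since $D(s)=\int_0^{2s}\min(\theta,2s-\theta)\kappa(\theta)\,d\theta$, we obtain
\[
D(2)=4\int_0^2\min(\theta,2-\theta)\,\kappa(2\theta)\,d\theta\leq2^{n-1}D(1).
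\]

For $r=n+1$, let the pairs $(\alpha_i,\beta_i)$ be $(0,1)$ together with $n$ copies of $(\eps,0)$. As $\eps\to0$, uniformly for $\theta\in[0,4]$,
\[
\psi(\theta)=\eps\theta\,\lambda(\underbrace{1,\ldots,1}_{n})-\sum_{k=0}^n(-1)^k\binom nk\eta(1+k\eps\theta)
=\text{linear}-(n-2)!\,(\eps\theta)^n+O(\eps^{n+1}).
\]
Thus $D(1)>0$ for small $\eps$ and $D(2)/D(1)\to2^n$, so \eqref{eq:D} fails. The final claim follows from the equivalence with the sign law shown in the previous proof.
\end{proof}

\subsection*{Proof of theorem \ref{thm:quantum}}
\begin{proof}
Let $\rho$ be a qubit state with Bloch vector $r$, and let $\xi$ be uniform on the unit sphere of $\R^3$. The odd moments of $\ip{\xi}{r}$ vanish, and $\E\ip{\xi}{r}^{2k}=\|r\|_2^{2k}/(2k+1)$. Expanding in powers of $t$ and integrating the resulting nonnegative series gives
\[
\int_0^1(2-t)\,\E\frac{\ip{\xi}{r}^2}{1-t\ip{\xi}{r}}\,dt=\sum_{k\geq1}\frac{\|r\|_2^{2k}}{2k(2k-1)}=\log2-H(\rho).
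\]
Let $r_\omega$ be the Bloch vector of $\rho_\omega$, and take $r=\sum_\omega p(\omega)r_\omega$. The fraction above is then $Q_{\ell,u}(p)$, with $u(\omega)=\ip{\xi}{r_\omega}$ and $\ell=\one-tu$. This $\ell$ is strictly positive for $t<1$. By \eqref{eq:Q} and continuity, $\chi$ obeys the sign law.

For qutrits we use Page's formula \cite{page}, proved in \cite{foong}. If $G$ is an $m\times k$ matrix of independent standard complex Gaussians with $m\leq k$, then $GG^*/\tr GG^*$ has mean entropy $\mathcal H_{mk}-\mathcal H_k-(m-1)/(2k)$, where $\mathcal H_j$ is the $j$th harmonic number. For $m>k$ the roles of $m$ and $k$ are exchanged.

Take independent standard complex Gaussian vectors $g_1,\ldots,g_8\in\mathbb{C}^3$. Put $\rho_i=g_ig_i^*/\|g_i\|_2^2$ and $v_i=\|g_i\|_2^2\,\one_{\{i\}}$. Let $G$ have columns $g_i$ for $i\in S$, where $|S|=k\geq1$. Then $\chi(v_S)=(\tr GG^*)\,H(GG^*/\tr GG^*)$. The two factors are independent, and the first has mean $3k$. Page's formula and $\chi(0)=0$ give, for all $k\geq0$,
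\[
\E\chi(v_S)=3k(\mathcal H_{3k}-\mathcal H_k)-3+\epsilon_k,
\]
where $\epsilon_0=3$, $\epsilon_1=\frac12$ and $\epsilon_k=0$ for $k\geq2$. We also have
\[
\mathcal H_{3k}-\mathcal H_k=\int_0^1(1-x^{3k})\frac{1+2x}{1+x+x^2}\,dx.
\]
Summing with the weights $(-1)^k\binom8k$, we find
\[
\E A_\chi(v_1,\ldots,v_8)=\int_0^124x^2(1-x^3)^7\,\frac{x+2x^2}{1+x+x^2}\,dx+3-4.
\]
The fraction is less than one on $(0,1)$, and $24x^2(1-x^3)^7$ integrates to one. The expectation is therefore negative, so some choice of the eight states violates the sign law. The statements about limits follow from theorem \ref{thm:main}.
\end{proof}

\end{document}
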